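# Critical Rank Deficiency for Point-Wise Operators on Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix is often taken to have hidden low-dimensional structure when some point-wise operator lowers its rank. An operator that is only known to be smooth or monotone has more parameters than the matrix has entries, so it is unclear how large a drop in rank is meaningful. We determine the exponent for Gaussian matrices. For an $n\times n$ matrix with independent standard Gaussian entries, the largest rank deficiency produced by an operator with $s$ derivatives bounded by one, and output variance above a small constant, is $n^{1/(4s+1)+o(1)}$. For monotone operators with a fixed linear growth bound and the same variance condition, it is $n^{1/5+o(1)}$. The upper bound extends to small singular values and to Gaussian rows with a singular but well-spread covariance. When such a matrix has rank deficiency above the critical power of $n$, only nearly affine operators in these classes keep its rank low. In a natural mixing model, this fails below that power. For strictly increasing operators of unrestricted growth and independent entries, we prove the weaker bound $12(n\ln n)^{1/3}$. The same argument shows that almost every ordering of the distances among $n+1$ points requires dimension greater than $n-12(n\ln n)^{1/3}$.**

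***Index Terms*—Blind inversion, dimensionality reduction, point-wise operator, random matrix, underlying rank.**

## I. Introduction

Rank is the usual measure of the intrinsic dimension of a data matrix, and a nonlinearity acting on the entries can destroy it. Amini, Karbasi, and Marvasti [1] proposed to reverse this effect by searching for a point-wise operator that makes the observed matrix $B$ rank-deficient. They treated power functions and located the exponent among the roots of $\det(B^{\odot x})$.

In practice, a sensor response or a path-loss curve may only be known to be smooth or monotone. The search then runs over an infinite-dimensional class, and counting parameters no longer tells us whether its outcome is meaningful. We describe two forms of this difficulty.

### A. Detection: A Matrix Without Structure

Suppose that an operator gives the data a rank deficiency, or *corank*, of $c$. This indicates structure only if the same cannot be done to pure noise.

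For a standard Gaussian $n\times n$ matrix, we show that the attainable corank is
$$n^{1/(4s+1)+o(1)}$$
when the operator has $s$ uniformly bounded derivatives and is not nearly constant (Theorems 1 and 2). Monotone operators with a fixed linear growth bound behave as in the case $s=1$, even if they have jumps.

A heuristic explains the exponent. Corank $c$ imposes $c^2$ equations. Moving the $c$ smallest singular values appreciably requires a change of size $\delta=\sqrt{c/n}$ in the operator. At that resolution the class has about $\delta^{-1/s}$ degrees of freedom. Equating the two counts gives $c^{4s+1}=n$.

### B. Blind Inversion: Unknown Operator

Now let $B$ be obtained by applying an unknown function $f$ to the entries of a matrix $A$ of rank $k$. A candidate inverse $h$ is accepted if it brings the rank down to $k$ or less. We would like this to force $h\circ f$ to be nearly affine, so that $A$ is recovered up to scale and offset.

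We prove that it does when $h\circ f$ lies in one of the above classes, $A$ has independent Gaussian rows with a regular covariance (Section II), and $n-k\ge n^{1/(4s+1)+\varepsilon}$. The conclusion is stable under noise. In a model where $n-k$ columns are random mixtures of the others, it fails for $n-k\le n^{1/(4s+1)-\varepsilon}$ (Corollary 1).

### C. Related Work

Fitting a low-rank model through unknown monotone functions goes back at least to Kruskal and Shepard [2]. For distance matrices, asymptotic uniqueness is known in fixed dimension [3], [4]. Ganti *et al.* [5] bound the error of matrix completion under an unknown monotone Lipschitz function, and Ganea *et al.* [6] study operators that raise the rank. None of these works locates the rank at which uniqueness is lost.

The least rank compatible with the order of the entries is called the *underlying rank* [7]. For its Euclidean analogue, Bilu and Linial [8] counted sign patterns to show that almost every ordering of the distances among $n$ points needs dimension at least $n/(2+o(1))$; see also [9]. Theorem 3 raises this to $n-O((n\ln n)^{1/3})$. Its proof extends to determinantal varieties the link between Stirling numbers and the orderings met by a subspace [10].

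The small singular values of a single random matrix are well understood [11], [12]. Our task is to control a whole function class at once. We combine three known devices: the expansion of a determinant into distances between rows and subspaces [13], circle averages of logarithms of minors (see, e.g., [14]), and the PAC-Bayesian change of measure (see [15] for its use with random matrices). As in [1], the central object is the determinant, viewed as a function of the operator. Here we use the *multiplicity* of its roots.

Section II fixes the model, Section III contains the results and proofs, and Section IV lists what remains open.

## II. Notations and Statement of the Problem

### A. Notations

We write $g[A]=[g(a_{ij})]$ and use $\odot$ for entry-wise products and powers. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf 1$ is the all-ones matrix. The number of singular values of $M$ not exceeding $\eta$ is $\mathcal N_\eta(M)$, so $\mathcal N_0$ is the corank.

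Throughout, $\ell=\ln n$ and $n$ is sufficiently large. The letter $C$ denotes constants that depend only on the fixed parameters $K,s,\varepsilon$ and may change from line to line. We use two classes of real functions on $\mathbb R$:

- $\mathcal G_s$, for an integer $s\ge1$, consists of the $C^s$ functions with $|g^{(j)}|\le1$ for $1\le j\le s$.
- $\mathcal M$ consists of the nondecreasing functions with $|g(x)-g(0)|\le1+|x|$. For this class we put $s=1$.

Both contain the identity.

### B. The Model

A covariance matrix $R$ of order $n$ is *$K$-regular*, where $K\ge1$, if $\|R\|\le K$ and the indices can be split into three parts so that the principal submatrix on any two parts has all eigenvalues at least $1/K$. Such an $R$ may be singular.

We let $A$ be an $n\times n$ matrix with independent $N(0,R)$ rows. There are three main examples, in which $U,V\in\mathbb R^{n\times k}$ and $V'\in\mathbb R^{k\times(n-k)}$ are independent standard Gaussian matrices and $3n/4\le k\le n$:

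1. *Pure noise:* $R=I$.
2. *Factor model:* $A=UV^T/\sqrt k$.
3. *Mixing model:* $A=[\,U,\ UV'/\sqrt k\,]$.

In the last two we condition on $V$ or $V'$. Rectangular Gaussian matrices are well conditioned [16], so $R$ is $K$-regular for an absolute $K$ with probability tending to one. In the factor model, take three nearly equal parts. In the mixing model, take the two halves of the first $k$ indices and the last $n-k$ indices.

Let $a$ be an independent copy of a row of $A$. For a complex-valued function $\phi$, put
$$x_\phi=\phi[a]-\mathbb E\phi[a],\qquad \Sigma_\phi=\mathbb E\,x_\phi^*x_\phi .$$
Let $M_\phi$ be $\phi[A]$ with $\mathbb E\phi[a]$ subtracted from every row. We measure the nonlinearity of $g$ by
$$\Delta(g)^2=\min_{\alpha,\beta}\mathbb E|g(\xi)-\alpha\xi-\beta|^2,\qquad \xi\sim N(0,1/K).$$

Besides standard concentration, symmetrization, and contraction inequalities [16], we use the following facts.

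**(F1)** Let $x\in\mathbb C^n$ be centered. Suppose that it is a $C$-Lipschitz image of a standard Gaussian vector, or has independent coordinates bounded by $C$. Then $x$ has the convex concentration property, and by [17], for every $Q$ and $p\ge2$,
$$\|xQx^*-\mathbb E\,xQx^*\|_{L^p}\le C(\sqrt p\,\|Q\|_F+p\|Q\|).\tag{1}$$

**(F2)** (Chevet's inequality [16].) If $\Xi$ has independent symmetric entries bounded by one, then
$$(\mathbb E\|P\Xi Q\|^2)^{1/2}\le C(\|P\|_F\|Q\|+\|P\|\|Q\|_F).$$

**(F3)** (Schur's bounds [18].) If $P_i,Q_j$ denote rows, then $\|M\odot(PQ^T)\|\le\|M\|\max_i\|P_i\|\max_j\|Q_j\|$. If $P$ is a correlation matrix and $Q\succeq0$, the eigenvalues of $P\odot Q$ lie between the extreme eigenvalues of $Q$.

*Problem Statement:* How large can the corank of $g[A]$ be when $g$ is chosen after seeing $A$ and is not nearly affine?

## III. Main Results

### A. Smooth and Monotone Operators: Upper Bound

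*Theorem 1:* Let $R$ be $K$-regular and let $\mathcal G$ be $\mathcal G_s$ or $\mathcal M$. There is $C_0=C_0(K,s)$ with the following property. For any $\gamma\in(0,1]$, possibly depending on $n$, with probability at least $1-1/n$,
$$\mathcal N_\eta(g[A])\le\frac{72\sqrt n\,\eta}{\gamma}+\Big(\frac{\ln n}{\gamma}\Big)^{C_0}n^{1/(4s+1)}\tag{2}$$
simultaneously for all $\eta\ge0$ and all $g\in\mathcal G$ with $\Sigma_g\succeq\gamma^2I$.

For pure noise, the last condition says that $g$ has output variance at least $\gamma^2$. The first of our four lemmas shows that, in general, nonlinearity suffices.

*Lemma 1:* We have $\|\Sigma_\phi\|\le K^2\max_j\operatorname{Var}\phi(a_j)$ and $\Sigma_g\succeq\Delta(g)^2I/(3K^5)$.

*Proof:* Since $1/K\le R_{jj}\le K$, the correlation matrix $P$ of $a$ is $K^2$-regular. The Hermite expansion gives
$$\Sigma_\phi=\sum_{d\ge1}D_d^*P^{\odot d}D_d,$$
where the diagonal matrix $D_d$ holds the $d$th orthonormal Hermite coefficients of the variables $\phi(a_j)$. By (F3), $\|P^{\odot d}\|\le K^2$. This proves the first claim.

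Write $P$ as the Gram matrix of vectors $v_j$, and let $S_1,S_2,S_3$ be the three parts. For $i\in S_1$, take $w_i$ from the basis dual to $(v_j)_{j\in S_1\cup S_2}$ and $w_i'$ from the basis dual to $(v_j)_{j\in S_1\cup S_3}$. Then $\langle w_i\otimes w_i',v_j\otimes v_j\rangle=\delta_{ij}$ for every $j$. The Gram matrix of the $w_i\otimes w_i'$ is an entry-wise product of two positive matrices of norm at most $K^2$. Hence
$$\sum_{i\in S_1}|z_i|^2\le K^4\Big\|\sum_jz_j\,v_j\otimes v_j\Big\|^2 .$$
Adding the three such inequalities gives $P^{\odot2}\succeq I/(3K^4)$. By (F3), the same holds for $P^{\odot d}$ for all $d\ge2$.

Finally, the density of $a_j$ is at least $1/K$ times that of $N(0,1/K)$. Therefore $\sum_{d\ge2}D_d^*D_d\succeq\Delta(g)^2I/K$ when $\phi=g$. ■

The next lemma needs no continuity of the operator, although the coordinates of $a$ may be linearly dependent.

*Lemma 2:* If $\phi$ is measurable and $|\phi|\le1$, then $x=x_\phi$ satisfies (1).

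*Proof:* Split $Q$ into nine blocks according to the three parts. It suffices to treat one block, so we restrict all vectors to a union $S$ of two parts. There we can write $a=b+K^{-1/2}\xi$, with $\xi$ standard Gaussian and $b\sim N(0,R_S-I/K)$ independent.

Put $m=\mathbb E[x\mid b]$, $z=x-m$, and $v_j=\mathbb E[|z_j|^2\mid b]$. Gaussian smoothing of a bounded function is Lipschitz, so $m_j$ and $v_j$ are $C$-Lipschitz functions of $b_j$. Now
$$xQx^*=mQm^*+\Big(zQz^*-\sum_jQ_{jj}v_j\Big)+\sum_jQ_{jj}v_j+(mQz^*+zQm^*).$$
Fact (F1) applies to the first term, and to the second conditionally on $b$. The third is a $C\|Q\|_F$-Lipschitz function of $b$. For the last, Hoeffding's inequality given $b$, followed by Gaussian concentration, yields
$$\|mQz^*\|_{L^p}\le C\sqrt p\,\big\|\,\|mQ\|\,\big\|_{L^p}\le C\sqrt p\,(\|Q\|_F+\sqrt p\,\|Q\|).$$
The term $zQm^*$ is treated in the same way. ■

Inequality (2) is trivial for $\gamma<1/n$, so we assume $\gamma\ge1/n$. We write $\Lambda$ for any quantity of the form $(\ell/\gamma)^C$. Call $\phi$ *admissible* if $|\phi|\le2\ell$ and $\Sigma_\phi\succeq\gamma^2I/4$. Define
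$$u_\eta(M)=\ln\det(M^*M+\eta^2I),\qquad \mu(\phi)=\ln(n!\det\Sigma_\phi),$$
$$Z(\phi,\eta)=|u_\eta(M_\phi)-\mu(\phi)|-4\sqrt n\,\eta/\gamma .$$

*Lemma 3:* For a fixed admissible $\phi$, $\eta\ge n^{-2}$, and $q\ge1$, we have $\mathbb E\,e^{qZ(\phi,\eta)}\le2e^{\Lambda q^2}$.

*Proof:* The matrix $Y=M_\phi\Sigma_\phi^{-1/2}$ has independent rows with identity covariance. Since $\gamma^2I/4\preceq\Sigma_\phi\preceq n^2I$,
$$u_{n^{-3}}(Y)\le u_\eta(M_\phi)-\ln\det\Sigma_\phi\le u_{2\eta/\gamma}(Y).\tag{3}$$

Expose the rows in order. When $n-d$ rows have been exposed, choose an orthogonal projection $\Pi$ of rank $d$ that annihilates them. For the next row $y$, put $W_d=\|y\Pi\|^2/d$. Conditionally on the past, $\mathbb EW_d=1$. Lemma 2 with $Q=\Sigma_\phi^{-1/2}\Pi\Sigma_\phi^{-1/2}$, in its equivalent exponential form, gives
$$\mathbb E\,e^{\lambda(W_d-1)}\le e^{\kappa\lambda^2/d}\quad(|\lambda|\le d/\kappa),\qquad \kappa=C(\ell/\gamma)^4.\tag{4}$$

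*Upper tail.* We claim that $\|W_d\|_{L^q}\le e^{\kappa q/d}$. For $q\le d/\kappa$, use $W^q\le e^{q(W-1)}$. For $q>\lambda:=d/\kappa$, use $W\le(q/\lambda)e^{\lambda W/q-1}$ and $\mathbb Ee^{\lambda W_d}\le e^{2\lambda}$. These give $\|W_d\|_{L^q}\le eq/\lambda\le e^{q/\lambda}$.

A Gram determinant is the product of the squared distances from each row to the span of its predecessors. Thus any set $S$ of $n-j$ rows satisfies
$$\|\det(Y_SY_S^*)\|_{L^q}\le\frac{n!}{j!}\,e^{2\kappa q\ell}.$$
Expanding in principal minors gives, for $t>0$,
$$\|e^{u_t(Y)}\|_{L^q}\le n!\,e^{2\kappa q\ell}\sum_j\binom nj\frac{t^{2j}}{j!}\le n!\,e^{2\kappa q\ell+2\sqrt n\,t}.\tag{5}$$

*Lower tail.* The distance formula for the rows of $[Y,\ n^{-3}I]$ gives
$$e^{u_{n^{-3}}(Y)}\ge n!\prod_{d=1}^n\widetilde W_d,\qquad \widetilde W_d=\max(W_d,n^{-7}).$$
For $d\le d_0:=128\kappa q\ell$, we use $\widetilde W_d^{-q}\le n^{7q}$. For $d>d_0$, Taylor's formula on $[1/2,\infty)$ gives
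$$\widetilde W_d^{-q}\le1-q(W_d-1)+q^2(W_d-1)^2e^{6q|W_d-1|}+n^{7q}\,1_{\{W_d<1/2\}}.$$
By (4),
$$\mathbb E(W_d-1)^4\le C\kappa^2/d^2,\qquad \mathbb Ee^{12q|W_d-1|}\le2e^{144\kappa q^2/d},$$
and $\mathbb P(W_d<1/2)\le e^{-d/(16\kappa)}\le n^{-8q}$. The Cauchy–Schwarz inequality now bounds the conditional mean of $\widetilde W_d^{-q}$ by $e^{C\kappa q^2/d}$. Hence
$$\mathbb E\prod_d\widetilde W_d^{-q}\le e^{C\kappa q^2\ell^2}.$$
Together with (3) and (5), this proves the lemma. ■

Many small singular values force the log-determinant to rise around a matrix, on average, in every complex direction.

*Lemma 4:* Let $M,M'$ be square matrices of the same order, let $\eta>0$, and let $z$ be uniform on the unit circle. Then
$$\mathcal N_\eta(M)\le\mathbb E\,u_{8\eta}(M+8zM')-\mathbb E\,u_\eta(M+zM').$$

*Proof:* Put $c=\mathcal N_\eta(M)$. Write $M=M_0+E$, where $M_0$ has corank $c$, $\operatorname{rank}E\le c$, and $\|E\|\le\eta$. For $z\in\mathbb C$, let $F(z)$ be the vector of maximal minors of
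$$\begin{bmatrix}M_0+zM'\\ z\eta I\end{bmatrix}.$$
Each minor is divisible by $z^c$, so $\ln\|F(z)/z^c\|^2$ is subharmonic and its circle averages increase with the radius. By the Cauchy–Binet formula, $\ln\|F(z)\|^2=u_{|z|\eta}(M_0+zM')$. Thus, with $M_0$ in place of $M$, the difference in the lemma is at least $2c\ln8$.

For any $P$ and $t\ge\eta$, we also have $|u_t(P+E)-u_t(P)|\le2c\ln2$. Indeed,
$$\begin{bmatrix}P+E\\ tI\end{bmatrix}(P^*P+t^2I)^{-1/2}$$
is an isometry plus a matrix of rank at most $c$ and norm at most one. Its singular values are at most 2, and at most $c$ of them exceed 1. This proves one direction, and the other is symmetric.

The difference for $M$ is therefore at least $2c\ln8-4c\ln2\ge c$. ■

*Proof of Theorem 1:* Set
$$\delta=n^{-2s/(4s+1)},\qquad H=C\ell^2\delta^{-1/s}.$$
We may assume $g(0)=0$, since subtracting a constant changes $\mathcal N_\eta$ by at most one.

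*Step 1: Discretization.* Cut $[-\ell,\ell]$ into $2^L$ equal cells, where $L=\lceil7\log_2n\rceil$. A *step function* is constant on each cell and zero outside. Its variation is the sum of the absolute jumps between adjacent cells.

The difference of two entries of $A$ is Gaussian with variance at least $2/K$. Hence, with probability at least $1-n^{-2}$, all entries lie in $[-\ell,\ell]$ and occupy distinct cells. On this event, define the step function $\tilde g$ by evaluating $g$ at the entry in each occupied cell and at the midpoint of every other cell. Then $\tilde g[A]=g[A]$, so
$$\mathcal N_\eta(g[A])\le\mathcal N_\eta(M_{\tilde g})+1.$$
The variation of $g$ on $[-\ell,\ell]$ is $O(\ell)$, and each cell has probability $O(\ell n^{-7})$. With the Gaussian tail bound, this gives $\mathbb E|(g-\tilde g)(a_j)|^2\le n^{-6}$. Lemma 1 and the triangle inequality then give $\Sigma_{\tilde g}\succeq\gamma^2I/2$.

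*Step 2: A coarse net.* There is a deterministic family of at most $e^H$ step functions such that every $\tilde g$ differs from some member $g_0$ by a function $h$ with
$$\|h\|_\infty\le C\delta,\qquad \text{variation of }h\le\delta H.\tag{6}$$

For $\mathcal M$, take $g_0=\delta\lfloor\tilde g/\delta\rfloor$. It is specified by the cells at which $O(\ell/\delta)$ levels are first reached, and $h$ has variation $O(\ell)$.

For $\mathcal G_s$, cut $[-\ell,\ell]$ into $O(\ell\delta^{-1/s})$ intervals of length at most $\delta^{1/s}$. On each, take the Taylor polynomial of degree $s-1$ and round its coefficients to multiples of $\delta$. The error and its variation are $O(\delta)$ per interval. Sample these polynomials at the cell midpoints to obtain $g_0$. The $n^2$ occupied cells add only $O(\ell n^{-5})$ to either bound in (6).

Expand $h=\sum_Jh_J\psi_J$ in the Haar basis. Here $\psi_J=\pm1$ on the two halves of a dyadic interval $J$, and the indicator of $[-\ell,\ell]$ is included as one basis function. Apart from that function, each $|h_J|$ is at most both $\|h\|_\infty$ and the variation inside $J$. Summing over the $L$ levels gives
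$$\sum_J|h_J|^2\le C\ell\,\delta^2H.\tag{7}$$

*Step 3: A random complex perturbation.* Let $\zeta=\delta\sum_J\xi_J\psi_J$, where the $\xi_J$ are independent standard complex Gaussians. The event $\mathcal E=\{\max_J|\xi_J|^2\le L+1\}$ has probability at least $1/2$. Given $\mathcal E$, the law of $\zeta$ is invariant under multiplication by unit complex numbers, and $\|\zeta\|_\infty\le\delta(L+1)^{3/2}$.

Put $r=12K\delta(L+1)^{3/2}/\gamma$. If $r>1/5$, then $n\le25nr^2\le\Lambda n^{1/(4s+1)}$ and (2) is trivial. So assume $r\le1/5$. On $\mathcal E$, for $\rho\in\{1,8\}$ and $|z|=1$, Lemma 1 gives
$$\Sigma_{\tilde g}^{-1/2}\,\Sigma_{\tilde g+z\rho\zeta}\,\Sigma_{\tilde g}^{-1/2}=I+z\Gamma+\bar z\Gamma^*+\Gamma',\qquad\|\Gamma\|\le r,\quad\|\Gamma'\|\le r^2 .$$
In particular, $\tilde g+\rho\zeta$ is admissible. For Hermitian $X$ with $\|X\|\le1/2$, we have $|\ln\det(I+X)-\operatorname{tr}X|\le n\|X\|^2$. The terms $z\Gamma$ and $\bar z\Gamma^*$ average to zero, so
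$$\big|\mathbb E_\zeta[\mu(\tilde g+\rho\zeta)\mid\mathcal E]-\mu(\tilde g)\big|\le6nr^2.\tag{8}$$

*Step 4: Change of measure.* Let $\pi$ be the law of the pair $(g_0+\rho\zeta,t)$, where $g_0$ is uniform in the net, $\rho$ is uniform in $\{1,8\}$, $t$ is uniform among the powers of two in $[n^{-2},n]$, and $\zeta$ is unconditioned. These choices are independent, and $\pi$ does not depend on $A$.

Take $q=\sqrt H$. By Lemma 3 and Markov's inequality, with probability at least $1-n^{-2}$,
$$\int_{\text{admissible}}e^{qZ}\,d\pi\le2n^2e^{\Lambda q^2}.$$
On this event, Jensen's inequality gives, for *every* law $\nu$ on admissible pairs,
$$\int Z\,d\nu\le\frac{\mathrm{KL}(\nu\|\pi)+\ln(2n^2)}q+\Lambda q.\tag{9}$$

Let $\eta$ be a power of two in $[n^{-2},2\sqrt n]$, and let $\nu$ be the law of $(\tilde g+\rho\zeta,\rho\eta)$ given $\mathcal E$. We compare $\nu$ with the component of $\pi$ indexed by $g_0$, $\rho$, and $t=\rho\eta$. Selecting that component costs at most $2H$ in relative entropy. Conditioning costs at most $\ln2$. The shift by $h$ costs $\sum_J|h_J|^2/(\rho\delta)^2$, because the linear term in the log-likelihood ratio has mean zero given $\mathcal E$. By (7), $\mathrm{KL}(\nu\|\pi)\le C\ell H$. Hence (9) is at most $\Lambda\sqrt H$.

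*Step 5: Conclusion.* Apply Lemma 4 to $M_{\tilde g}$ and $M_\zeta$, and average over $\zeta$ given $\mathcal E$. Using (8) and (9) for $\rho=1$ and $\rho=8$, we get
$$\mathcal N_\eta(M_{\tilde g})\le36\sqrt n\,\eta/\gamma+\Lambda\sqrt H+12nr^2.$$
Since $\delta^{-1/(2s)}=n\delta^2=n^{1/(4s+1)}$, the last two terms are at most $\Lambda n^{1/(4s+1)}$. For a general $\eta\le\sqrt n$, round $\max(\eta,n^{-2})$ up to a power of two. For $\eta>\sqrt n$, (2) is trivial. ■

### B. An Operator That Attains the Exponent

*Theorem 2:* For each $s\ge1$ there is $\gamma_0=\gamma_0(s,K)>0$ such that the following holds for every $\varepsilon>0$. If $A$ is pure noise, then with probability tending to one there is a strictly increasing $g\in\mathcal G_s$ with $\Delta(g)\ge\gamma_0$ and
$$\mathcal N_0(g[A])\ge n^{1/(4s+1)-\varepsilon}.$$

We need a rough form of the local Marchenko–Pastur law at zero (cf. [12]), whose short proof we include.

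*Lemma 5:* Let $M$ be $n\times n$ with i.i.d. centered entries bounded by $C$ and of variance $\sigma^2\ge1/C$. Let $\sigma_i$ be its singular values, and let $\ell^3/\sqrt n\le\tau\le1$. Put $c=\mathcal N_\tau(M)$, and let the columns of $Y,X\in\mathbb R^{n\times c}$ be the corresponding left and right singular vectors. With probability tending to one,
$$c\asymp\sqrt n\,\tau,\qquad \max_i(\|X_i\|^2+\|Y_i\|^2)\le\frac{Cc}n,\qquad\sum_i\frac1{\max(\sigma_i,\tau)}\le C\sqrt n\,\ell .$$

*Proof:* For $\ell^2/\sqrt n\le\eta\le\sqrt n$, put $p_j=\eta[(M^TM+\eta^2I)^{-1}]_{jj}$ and $P=\sum_jp_j$. Let $x$ be column $j$ and let $M'$ consist of the other columns. The Schur complement formula gives
$$1/p_j=\eta+x^TQx,\qquad Q=\eta(M'M'^T+\eta^2I)^{-1}.$$
Here $|\operatorname{tr}Q-P|\le1/\eta$, $\|Q\|\le1/\eta$, and $\|Q\|_F^2\le\operatorname{tr}Q/\eta$. By (F1), with probability at least $1-n^{-3}$,
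$$|1/p_j-\eta-\sigma^2P|\le\sigma^2P/2+C\ell/\eta=\sigma^2P/2+o(\sqrt n).$$
Summing the resulting lower bounds on $p_j$ gives $P\ge n/(C\sqrt n+CP)$, so $P\ge\sqrt n/C$. Substituting this back gives $p_j\le C/\sqrt n$. A union bound over dyadic $\eta$ extends these estimates to the whole range, and they also hold for $M^T$.

Since $P=\sum_i\eta/(\sigma_i^2+\eta^2)$, we get $\mathcal N_\eta(M)\le C\sqrt n\,\eta$ for all $\eta\ge\ell^2/\sqrt n$. Dyadic summation gives the third claim, and also
$$\sqrt n/C\le P\le c/\eta+C\sqrt n\,\eta/\tau .$$
Taking $\eta$ to be a small constant multiple of $\tau$ proves $c\ge\sqrt n\,\tau/C$. Finally, $\|X_j\|^2\le2\tau p_j$ at $\eta=\tau$, and likewise for $Y$. ■

*Proof of Theorem 2:* Assume $\varepsilon<1/(4s+1)$. Let $\Phi$ be the Gaussian distribution function, so that $B=\Phi[A]$ has uniform entries. Fix a smooth $G_0$ on $[0,1]$ whose derivative is zero on $[1/3,2/3]$ and positive elsewhere.

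We construct a strictly increasing $G$ with $\|G-G_0\|_{C^s}=o(1)$ and $\mathcal N_0(G[B])\ge n^{1/(4s+1)-\varepsilon}/C$. This suffices, since $\varepsilon$ is arbitrary. Indeed, a fixed positive multiple of $G\circ\Phi$ lies in $\mathcal G_s$. It converges uniformly to a bounded nonconstant function that does not depend on $\varepsilon$, which bounds $\Delta$ from below.

*Step 1: The family of operators.* Put
$$m=n^{1/(4s+1)},\quad\theta=n^{-\varepsilon/3},\quad\tau=\frac{m\theta^3}{\sqrt n},\quad\alpha_t=\theta^{t+1}\sqrt{\frac{m\theta^3}n},$$
and fix an integer $T>15s/\varepsilon$. Choose disjoint closed intervals $J_1,\dots,J_T\subset(1/3,2/3)$ and $J_0\subset(0,1/3)$, all of the same fixed length $p$. Cut each $J_t$, $t\ge1$, into $\lceil m^2\rceil$ *bins* of width $w\asymp m^{-2}$. Since $\sqrt{m/n}=m^{-2s}$, we have $\alpha_t=o(w^s)$.

For $1\le t\le T$, fix a smooth $\rho_t$ whose derivative is one on $J_t$, zero on the other intervals among $J_1,\dots,J_T$, and positive elsewhere. Fix a smooth odd $\psi$, supported in $(-1/2,1/2)$, with $\int\psi^2=1$. Writing $x_\beta$ for the midpoint of a bin $\beta$, let
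$$G_1=G_0+\sum_{t=1}^T\frac{\alpha_t}w\rho_t,\qquad G_2(x)=G_1(x)+\sum_\beta\lambda_\beta\,\psi\Big(\frac{x-x_\beta}w\Big).$$
If $\lambda_\beta=o(\alpha_t)$ uniformly for $\beta\subset J_t$, then $G_2'>0$ and $\|G_2-G_0\|_{C^s}=o(1)$.

Let $B^\circ$ be $B$ with every entry that lies in a bin rounded to its midpoint. For those entries, write $B_{ij}=B^\circ_{ij}+wU_{ij}$. Given $B^\circ$, the $U_{ij}$ are independent and uniform on $[-1/2,1/2]$. Let $\chi_I$ be the 0/1 matrix marking the entries of $B$ in an interval $I$. Let $M_0$ be $G_1[B^\circ]$ minus its expectation. Up to a multiple of $\mathbf 1$,
$$G_2[B]=M_0+\sum_{t=1}^TH_t,\qquad H_t=\sum_{\beta\subset J_t}\chi_\beta\odot(\alpha_tU+\lambda_\beta\psi[U]).$$

*Step 2: Two estimates.* Apply Lemma 5 to $M_0$, so that $c\asymp m\theta^3$. By the matrix Bernstein inequality, with probability tending to one,
$$\|\chi_I-|I|\mathbf 1\|\le C\sqrt{n|I|\ell}$$
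whenever $I$ is a bin or one of the $J_t$. Fix $B^\circ$ with these properties.

Write $M_0=\mathcal U\operatorname{diag}(\sigma_i)\mathcal V^T$ with the $\sigma_i$ increasing, and let $\Omega=\operatorname{diag}(\max(\sigma_i,\tau))$. For any $M$, put
$$\widehat M=\Omega^{-1/2}\mathcal U^TM\mathcal V\,\Omega^{-1/2}.$$
Then $\widehat M_0=\operatorname{diag}(S_0,I)$, where $S_0$ has order $c$ and norm at most one.

For a $c\times c$ matrix $S$, the matrix $W=-\tau YSX^T$ satisfies $\widehat W=-\operatorname{diag}(S,0)$. By (F3) and Lemma 5, for $0\le t\le T$,
$$\big\|\widehat{p^{-1}\chi_{J_t}\odot W}-\widehat W\big\|\le Cc\sqrt{\ell/n}\,\|S\|=o(\theta)\|S\|.\tag{10}$$
Next, factoring $W^{\odot2}$ through the vectors $Y_i\otimes Y_i$ and $SX_j\otimes SX_j$ bounds its nuclear norm by $C\tau^2\|S\|^2c^2/n$. Splitting $\chi_\beta=w\mathbf 1+(\chi_\beta-w\mathbf 1)$, we obtain
$$\|\chi_\beta\odot W\|_F^2\le C\tau^2\|S\|^2\big(wc+c^2\sqrt{w\ell/n}\big)\le Cwc\,\tau^2\|S\|^2,\tag{11}$$
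because $c^2/w\le Cn^{4/5}$.

*Step 3: Successive corrections.* Consider the Schur complement
$$\mathcal S\begin{pmatrix}P&Q\\Q'&I+N\end{pmatrix}=P-Q(I+N)^{-1}Q'.$$
Differentiation shows that $\mathcal S$ is 2-Lipschitz in operator norm on the convex set where $\|Q\|,\|Q'\|,\|N\|\le1/2$. Put $M_t=M_{t-1}+H_t$ and $S_t=\mathcal S(\widehat M_t)$. We shall arrange that
$$\|\widehat H_t+\operatorname{diag}(S_{t-1},0)\|\le\theta^t/2.\tag{12}$$
Subtracting $\operatorname{diag}(S_{t-1},0)$ from $\widehat M_{t-1}$ makes its Schur complement zero. Hence (12) keeps the iterates in this convex set and gives $\|S_t\|\le\theta^t$.

In round $t\le T$, condition on the earlier rounds. The $U_{ij}$ belonging to $J_t$ have not yet been used. Take $W=-\tau YS_{t-1}X^T$ and set
$$\lambda_\beta=\frac1p\sum_{B_{ij}\in\beta}W_{ij}\,\psi(U_{ij}),\qquad\beta\subset J_t .$$
Then $\mathbb EH_t=p^{-1}\chi_{J_t}\odot W$. By (11), each $\lambda_\beta$ is sub-Gaussian with scale at most $C\tau\sqrt{wc}\,\theta^{t-1}\le C\theta\alpha_t$. Therefore
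$$\big\|\max_\beta|\lambda_\beta|\big\|_{L^2}\le C\sqrt\ell\,\theta\alpha_t=o(\alpha_t).$$
In particular, the condition in Step 1 holds with probability tending to one.

Put $\Psi_\beta=\chi_\beta\odot\psi[U]$. The matrices $\lambda_\beta\Psi_\beta$ are independent across bins. Symmetrization with independent signs $\epsilon_\beta$, the contraction principle, and the Cauchy–Schwarz inequality give
$$\mathbb E\|\widehat H_t-\mathbb E\widehat H_t\|\le\alpha_t\,\mathbb E\|\widehat{\chi_{J_t}\odot U}\|+2\big\|\max_\beta|\lambda_\beta|\big\|_{L^2}\Big(\mathbb E\Big\|\sum_\beta\epsilon_\beta\widehat\Psi_\beta\Big\|^2\Big)^{1/2}.$$
Both $\chi_{J_t}\odot U$ and $\sum_\beta\epsilon_\beta\Psi_\beta$ have independent, bounded, symmetric entries. By (F2) and Lemma 5, the right side is at most
$$C\alpha_t(\sqrt n\,\ell/\tau)^{1/2}=C\sqrt\ell\,\theta^{t+1}=o(\theta^t).$$
With (10) and Markov's inequality, this proves (12) for all $t\le T$ with probability tending to one.

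*Step 4: Exact rank deficiency.* For $t>T$, continue deterministically with
$$H_t=-p^{-1}\tau\,\chi_{J_0}\odot(YS_{t-1}X^T).$$
By (10), inequality (12) still holds. So $M_t$ converges to a matrix with zero Schur complement, which has corank $c$.

These last rounds change only entries in $J_0$, each by $O(\theta^T)$ in total. With probability tending to one, the entries of $B$ are $n^{-5}$-separated. The changes can then be realized by adding to $G_2$ smooth bumps with disjoint supports and total $C^s$ norm $O(\theta^Tn^{5s})=o(1)$. Since $G_0'$ is bounded below near $J_0$, the resulting function $G$ is strictly increasing. Restoring the multiple of $\mathbf 1$ leaves corank at least $c-1$. ■

*Remark 1:* An increasing member of $\mathcal G_1$ belongs to $\mathcal M$. Thus, for pure noise, either class $\mathcal G$, and every sufficiently small fixed $\gamma>0$, Theorems 1 and 2 give
$$\max\{\mathcal N_0(g[A]):g\in\mathcal G,\ \operatorname{Var}g(a_1)\ge\gamma^2\}=n^{1/(4s+1)+o(1)}$$
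in probability.

### C. The Threshold for Blind Inversion

*Corollary 1:* Fix $\varepsilon>0$, and let $\mathcal G$ be $\mathcal G_s$ or $\mathcal M$.

(a) Let $R$ be $K$-regular of rank $k\le n-n^{1/(4s+1)+\varepsilon}$, and let $\eta\ge0$. With probability at least $1-1/n$, every $g\in\mathcal G$ for which $g[A]$ is within $\eta$ in operator norm of a matrix of rank at most $k$ satisfies
$$\Delta(g)\le C\Big(n^{-\varepsilon/(2C_0)}+\frac{\sqrt n\,\eta}{n-k}\Big).$$

(b) In the mixing model with $n-k\le n^{1/(4s+1)-\varepsilon}$, with probability tending to one there is a strictly increasing $g\in\mathcal G$ with $\Delta(g)\ge\gamma_0$ and $\operatorname{rank}g[A]<k$.

*Proof:* For (a), put $\gamma=n^{-\varepsilon/(2C_0)}+150\sqrt n\,\eta/(n-k)$. If $\gamma>1$, the claim follows from $\Delta(g)\le2$. Otherwise, the right side of (2) is less than $n-k$, whereas $\mathcal N_\eta(g[A])\ge n-k$. Thus $\Sigma_g\succeq\gamma^2I$ fails, and Lemma 1 gives $\Delta(g)\le C\gamma$.

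For (b), replace the last $n-k$ columns by independent Gaussian columns and apply Theorem 2 with $\varepsilon/2$. Restoring the columns raises the rank by at most $n-k$. Hence
$$\operatorname{rank}g[A]\le n-n^{1/(4s+1)-\varepsilon/2}+(n-k)<k.\qquad\blacksquare$$

*Remark 2:* Let $B=f[A]$, where $f'$ is continuous and lies in $[1/b,b]$ for a constant $b$. Minimize $\operatorname{rank}h[B]$ over all $h$ with the same property. This uses neither $k$ nor $R$. Since $f^{-1}$ is feasible, the minimum is at most $k$. Under the hypothesis of (a), applied to $b^{-2}h\circ f$, every minimizer makes $h\circ f$ nearly affine.

*Remark 3:* In the factor model with $k<3n/4$, apply (a) to a submatrix of order $\lfloor4k/3\rfloor$. It follows that $\operatorname{rank}g[A]\le k$ forces $\Delta(g)\to0$, with probability tending to one, throughout the range $k\to\infty$, $k\le n-n^{1/(4s+1)+\varepsilon}$.

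*Remark 4:* Part (b) limits the use of rank as a criterion. It does not rule out methods that exploit a known distribution of $A$, such as matching the histogram of its entries.

### D. Arbitrary Increasing Operators

Without a growth condition, a few entries may dominate and Lemma 3 no longer applies. A counting argument still gives a bound.

*Theorem 3:* Let $c\ge12(n\ln n)^{1/3}$ be an integer.

(a) At most a fraction $e^{-c^2/4}$ of the strict orderings of $n^2$ entries occur in real $n\times n$ matrices of rank at most $n-c$.

(b) At most a fraction $e^{-c^2/4}$ of the strict orderings of the distances among $n+1$ points occur in $\mathbb R^{n-c}$.

*Proof:* In (a), identify a matrix with its vector $v$ of $N=n^2$ entries. In (b), place one point at the origin. The Gram matrix of the others is symmetric of order $n$ and has corank at least $c$. We identify it linearly with the vector $v$ of $N=\binom{n+1}2$ squared distances.

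Let $V_r$ be the manifold of all matrices (in (b), all symmetric matrices) of corank exactly $r$. Its codimension $d$ is $r^2$ in (a) and $\binom{r+1}2$ in (b). A partition of the $N$ coordinates into $j$ blocks defines the $j$-dimensional space $L$ of vectors constant on each block.

*Step 1: General position.* By Sard's theorem, for almost every $b\in\mathbb R^N$, every $b+L$ is transverse to every $V_r$. The intersection is then empty unless $j\ge d$. Choose such a $b$ small enough that each realizable ordering is also the ordering of $v-b$ for some $v\in\bigcup_{r\ge c}V_r$. For almost every $v^0$, the function $f(v)=\|v-v^0\|^2/2$ has only nondegenerate critical points on all the manifolds $V_r\cap(b+L)$ [19, §6].

*Step 2: Counting critical points.* The kernel of $M\in V_r$ has a basis matrix $X$ in which some $r$ rows form the identity. This gives at most $n^r$ charts. In one chart, let $x$ list the other $p=r(n-r)$ entries of $X$.

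The condition $MX=0$ consists of $p+d$ equations $F(v,x)=0$, affine in each of $v$ and $x$. In (b), we retain only the upper triangle in the $r$ chosen rows; the omitted equations follow from the symmetry of $X^TMX$. The gradients are independent, as differentiation in the chosen columns of $M$ shows.

By transversality and nondegeneracy, each critical point in the chart gives a nonsingular solution $(v,x,y)\in(b+L)\times\mathbb R^p\times\mathbb R^{p+d}$ of
$$F=0,\qquad\nabla_x(y\cdot F)=0,\qquad\Pi_L\big(v-v^0+\nabla_v(y\cdot F)\big)=0,$$
where $\Pi_L$ is the orthogonal projection onto $L$. By the multihomogeneous Bézout theorem [20], the number of isolated solutions is at most the coefficient of $t_1^jt_2^pt_3^{p+d}$ in
$$(t_1+t_2)^{p+d}(t_1+t_3)^p(t_1+t_2+t_3)^j .$$
There are $3^j$ choices in the last factor, after which $t_1$ is chosen in a determined number $i\le j$ of the other $2p+d$ factors. Since $j\ge d\ge r^2/2$ and $p+d\le rn$, the coefficient is at most
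$$3^j\binom{2p+d+j}j\le\Big(\frac{12en}r\Big)^j.\tag{13}$$

*Step 3: Orderings per critical point.* For each realizable ordering, minimize $f$ over those $v\in\bigcup_{r\ge c}V_r$ for which $v-b$ obeys the ordering weakly. This set is closed and nonempty. A minimizer lies in some $V_r$, and the ties in $v-b$ define a space $L$. It is a critical point on $V_r\cap(b+L)$, and it determines the order between blocks.

By transversality, $v-v^0$ is uniquely the sum of a normal vector to $V_r$ and a vector $\omega\in L^\perp$. The Karush–Kuhn–Tucker conditions say that $\omega$ is a nonnegative combination of the vectors $e_{i'}-e_i$, where $i'$ immediately follows $i$ within a block. Thus all partial sums of $\omega$ along the ordering of a block are nonpositive, and the full sum is zero.

Adding a vector of $L^\perp$ to $v^0$ preserves these critical points and translates $\omega$. So, for almost every $v^0$, no nonempty proper subset of a block has sum zero. Then at most one cyclic rotation of any ordering of a block has nonpositive partial sums. A critical point with block sizes $n_1,\dots,n_j$ therefore serves at most $\prod_i(n_i-1)!$ orderings.

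*Step 4: Summation.* The sum of this product over partitions into $j$ blocks is the number of permutations with $j$ cycles, namely
$$\frac{N!}{j!}\sum_{n_1+\dots+n_j=N}\frac1{n_1\cdots n_j}\le\frac{N!\,(3\ell)^j}{j!}.$$
By (13), the fraction of realizable orderings is at most
$$\sum_{r\ge c}n^r\sum_{j\ge r^2/2}\Big(\frac{72e^2n\ell}{r^3}\Big)^j\le\sum_{r\ge c}2n^re^{-r^2/2}\le e^{-c^2/4}.\qquad\blacksquare$$

*Remark 5:* The ordering of i.i.d. continuous entries is uniform. Hence Theorems 2 and 3 place the underlying rank of such a matrix between $n-12(n\ln n)^{1/3}$ and $n-n^{1/5-\varepsilon}$, with probability tending to one.

## IV. Conclusion

For Gaussian matrices, the rank that a smooth, nondegenerate point-wise operator can remove by chance is $n^{1/(4s+1)+o(1)}$. For monotone operators of linear growth it is $n^{1/5+o(1)}$. Above this deficiency, the rank criterion of [1] identifies a nonparametric operator, asymptotically and up to an affine map, for every regular covariance. Below it, even pure noise meets the criterion.

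Three questions remain. We have proved failure below the threshold for the mixing model, but not for the factor model. For increasing operators of unrestricted growth, our bounds only place the exponent between $1/5$ and $1/3$. Finally, our results concern uniqueness, and we do not give an efficient algorithm for the rank minimization.
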